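# Optimal Pass and Memory Complexity for Comparison-Based Partitioning and Quantiles

Claude

*Autonomous unpublished manuscript*

## Abstract

Partition-based parallel sorting begins by finding splitters that divide the keys into $p$ buckets of similar size. Yang, Harsh and Solomonik showed that this takes $\Theta(\log^* p)$ rounds when $O(p)$ keys are sampled per round. Their lower bound counts every communicated key, so it does not apply to algorithms that carry a small, continually rewritten summary through the data.

We determine the complexity of such algorithms in the comparison model. Suppose that $N\ge p\log p$ keys are read $r$ times in the same worst-case order. To find a 2-balanced partition with probability $0.9$, it is necessary and sufficient to store $\Theta(p\log^{(2r)}p)$ keys, where $\log^{(j)}$ is the $j$-fold logarithm and the constants do not depend on $r$. Linear memory therefore takes $\frac12\log^*p\pm O(1)$ passes. In the same model, computing all $\epsilon$-approximate quantiles of streams of unrestricted length takes $\Theta(\epsilon^{-1}\log^{(2r)}\epsilon^{-1})$ stored keys. The lower bound also holds for the message size on a fixed, directed ring of processors with unlimited local memory and free histogramming.

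## 1 Introduction

### 1.1 Background

Large parallel sorts choose splitters first and then move each key once. Sample sort [5] chooses them from a random sample. Histogram sort with sampling [10] computes the global ranks of the sample and samples again wherever a splitter is still missing. Yang, Harsh and Solomonik [14] proved that this approach needs $\Theta(p\log p)$ samples in one round, and $\Theta(\log^*p)$ rounds with $O(p)$ samples per round.

A sample uses a message in a limited way. A processor that receives $S$ keys could compare them with its own data and forward a different set of $S$ keys. Quantile sketches work like this, and they outperform sampling: one pass of the sketch of Karnin, Lang and Liberty (KLL) [12] gives a balanced partition with $O(p\log\log p)$ stored keys.

This leaves open whether the $\log^*p$ barrier is only a weakness of sampling. The known bounds do not rule out an algorithm with $O(p)$ memory and one or two passes.

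### 1.2 Our contribution

We show that the barrier holds for all comparison-based algorithms that sweep the data in a fixed order, and we find the full tradeoff. Each pass is worth two logarithms.

First, we give an $r$-pass algorithm that finds all $\epsilon$-approximate quantiles with probability $0.9$ and stores $O(\epsilon^{-1}\log^{(2r)}\epsilon^{-1})$ keys (Theorem 4). It yields a 2-balanced partition with $O(p\log^{(2r)}p)$ keys.

Second, and mainly, we prove a matching lower bound for every $r$ (Theorem 14). Let $N\ge p\log p$ and $p\le S\le cp\log^{(2r)}p$, for a small absolute constant $c$. Then every randomized $r$-pass algorithm storing $S$ keys has an input on which it finds a 2-balanced partition with probability at most $e^{-\sqrt p}$. We prove this in a ring model that contains both streaming and sample/histogram algorithms.

| Passes | Previous lower bound | Previous upper bound | This paper |
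|---|---|---|---|
| $1$ | $\Omega(p)$ | $O(p\log\log p)$ | $\Theta(p\log\log p)$ |
| $2$ | $\Omega(p)$ | $O(p\log\log p)$ | $\Theta(p\log\log\log\log p)$ |

*Table 1: Stored keys for a 2-balanced partition with probability $0.9$, for the first two cases of the bound $\Theta(p\log^{(2r)}p)$.*

To our knowledge, no lower bound above $\Omega(1/\epsilon)$ was known for approximate quantiles with two or more passes. The case $r=1$ also closes the all-quantiles gap raised in [12, Section 6].

### 1.3 Related work

Sampling methods for splitter selection are analyzed in [1, 5, 10, 14]. We borrow two ideas from this work. Our algorithm concentrates each pass on the ranges that are still unresolved [10, 14]. Our hard input splits the key range into many blocks and gives each processor at most one short run of keys from each block [14].

Greenwald and Khanna [7] compute approximate quantiles deterministically in one pass with $O(\epsilon^{-1}\log(\epsilon N))$ keys. Cormode and Veselý [4], improving on Hung and Ting [11], proved this optimal for comparison-based algorithms. Their adversaries insert new keys into ranges that the algorithm has forgotten, and our construction builds on that idea. Those adversaries inspect the algorithm's memory, and the randomized bounds derived from them [4, 12] require failure probability of order $1/N!$. Our adversary cannot inspect the algorithm, and must remain effective after the whole input has been seen.

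Multi-pass selection was introduced by Munro and Paterson [13]. Their lower bounds, and those of Guha and McGregor [8] and Chan [3], concern selecting one quantile to high precision, or the number of comparisons. They do not give a superlinear memory bound for partitioning.

To combine independent blocks, we use the discounted-score method of Ben-David and Blais [2]. We include the short proof needed in our setting.

### 1.4 Problem Statement

The input consists of $N$ distinct keys, which can only be copied and compared. The rank $R(y)$ is the number of input keys that are at most $y$. For partitioning we assume that $p$ divides $N$.

**Definition 1.** Input keys $s_1\le\dots\le s_{p-1}$ form a *$\Delta$-balanced partition* if $R(s_{j+1})-R(s_j)\le\Delta N/p$ for $0\le j<p$, where $R(s_0)=0$ and $R(s_p)=N$. A summary gives *all $\epsilon$-approximate quantiles* if, for every $z\in\{1,\dots,N\}$, it returns a stored key whose rank is within $\epsilon N$ of $z$.

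We write $\log x=\max(1,\log_2x)$, so that $\log^{(j)}x\ge1$. We also set $E_0(x)=x$ and $E_{j+1}(x)=2^{E_j(x)}$.

### 1.5 Cost and Execution Model

In both models below, the input is fixed before the algorithm tosses its coins.

**Streaming.** The algorithm reads the input at most $r$ times, always in the same order. It stores at most $S$ keys at a time, and its output keys must be in memory at the end. Our lower bound allows unlimited memory for everything other than keys. Our algorithm uses $O(S)$ additional words.

**Ring.** Each of the processors $P_1,\dots,P_p$ owns $N/p$ keys. A processor *knows* its own keys and every key it has ever received, and it may compare any keys it knows. All other information, including every comparison outcome, is shared instantly and for free. A round of *capacity* $S$ has two parts:

- for $j=1,\dots,p-1$ in order, $P_j$ sends at most $S$ known keys to $P_{j+1}$;
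- $P_p$ broadcasts at most $S$ known keys to all processors.

After $r$ rounds, the splitters are chosen among all keys that were ever broadcast.

A streaming pass is a ring round in which the messages are the memory contents. A sample/histogram round with $S$ samples is also a ring round: each processor appends its samples to the message, and the histogram is free. The model further includes any comparison-based reduction operator applied along the ring and followed by a broadcast. We prove the upper bound for streaming and the lower bound for the ring, so both bounds apply to both models.

## 2 Memory Upper Bound and Algorithm

### 2.1 Sketching the Overflow

We use the KLL sketch as a black box.

**Lemma 2** ([12], Theorem 5 and Table 1)**.** *Let $0<\eta,\delta\le1/2$. There is a one-pass comparison-based sketch that stores $O(\eta^{-1}\log\log\delta^{-1})$ keys of a stream of unknown length $M$, and estimates the rank of any fixed query within $\eta M$ with probability $1-\delta$. With $O(\eta^{-1}\log\log(\eta\delta)^{-1})$ keys, the guarantee holds for all queries simultaneously.*

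The algorithm keeps a set of *pivots*, initially empty. The pivots divide the other keys into *gaps*. Put $T=\epsilon N/4$ and $T_i=(1-2^{1-i})T$. Pass $i$ does the following.

- It counts the keys of each gap as they arrive.
- If a key is the $j$th arrival in its gap and $j>T_i$, the key *overflows*. All overflowing keys are fed to one fresh sketch.
- At the end of the pass, the keys stored by the sketch are added to the pivots.

Since $T_1=0$, the first pass does not need to know $N$.

To set the parameters, let
$$b_1=\max(4,\log^{(2r)}\epsilon^{-1}),\qquad b_{i+1}=2^{2^{b_i}},\qquad a_1=1,\qquad a_i=b_i^2\quad(i\ge2).$$
Let $h\ge1$ be the first index with $b_{h+1}\ge1/\epsilon$. Then $h\le r$, and the algorithm makes $h$ passes. Sketch $i$ has accuracy
$$\eta_i=\min\Big(\frac12,\ \frac{\epsilon a_i}{20\cdot2^i}\Big).$$
For $i<h$ it is the single-query sketch with failure probability $\delta_i=b_{i+1}^{-3}$. For $i=h$ it is the all-queries sketch with failure probability $1/20$.

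### 2.2 Memory and Error Bounds

Let $M_i$ be the number of keys that overflow in pass $i$, and let $d_i=T_{i+1}-T_i=2^{-i}T$. If $M_i\le N/a_i$, the error bound $\eta_iM_i$ of sketch $i$ is at most $d_i/5$.

**Lemma 3.** *Let $i<h$, and condition on any outcome of the earlier passes with $M_i\le N/a_i$. Then $M_{i+1}\le N/a_{i+1}$ with probability at least $1-4/b_{i+1}$.*

*Proof.* The conditioning fixes the overflow stream of pass $i$. Consider its keys in sorted order, and call a run of consecutive keys *unstored* if the sketch keeps none of them.

If a fixed run of $\lceil d_i/2\rceil$ keys is unstored, queries just below and just above it receive the same answer. One of the two answers then has error greater than $d_i/5$. So the run is unstored with probability at most $2\delta_i$. A key in an unstored run of length greater than $d_i$ is the first or the last key of an unstored run of length $\lceil d_i/2\rceil$. Hence the expected number of keys in unstored runs of length greater than $d_i$ is at most $4\delta_iN$.

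Each gap of pass $i+1$ lies inside a gap of pass $i$, so at most $\lfloor T_i\rfloor$ of its keys did not overflow in pass $i$. If it has more than $T_{i+1}$ keys, the remaining keys form an unstored run of length greater than $d_i$. This run is at least as large as the gap's overflow in pass $i+1$. Thus $\mathbb E[M_{i+1}]\le4\delta_iN$, and Markov's inequality finishes the proof. ∎

**Theorem 4.** *For all $r\ge1$ and $0<\epsilon\le1$, there is an $r$-pass comparison-based streaming algorithm that stores $O(\epsilon^{-1}\log^{(2r)}\epsilon^{-1})$ keys and gives all $\epsilon$-approximate quantiles with probability at least $0.9$. With the same probability, a $(1+\epsilon)$-balanced partition can be found with $O(\frac p\epsilon\log^{(2r)}\frac p\epsilon)$ keys. The constants are absolute.*

*Proof.* Sketch $i$ stores $O(b_i/\eta_i)$ keys. For $i=h$ this uses $1/\eta_h\le40/\epsilon\le40b_{h+1}$. The first sketch therefore stores $O(b_1/\epsilon)$ keys. Since $b_i<1/\epsilon$ for $2\le i\le h$, the other sketches together store
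$$O\Big(\sum_{i=2}^h\Big(b_i+\frac{2^i}{\epsilon b_i}\Big)\Big)=O(1/\epsilon)$$
keys. This also accounts for the pivots.

By Lemma 3, with probability at least $1-\sum_{i\ge2}4/b_i-1/20\ge0.9$, the last sketch answers every query within $d_h/5$. Assume this happens. Using the gaps of the last pass, estimate $R(y)$ as the sum of three terms:

- the number of pivots of that pass that are at most $y$;
- the number of non-overflowing keys in gaps entirely below $y$;
- the last sketch's estimate for $y$.

The error is at most $T_h+d_h/5\le T$.

The estimate depends on $y$ only through comparisons with stored keys, so at most $2T$ consecutive input keys can be unstored. Given a target rank $z$, some stored key has rank within $2T$ of $z$, and hence an estimate within $3T$ of $z$. The stored key whose estimate is closest to $z$ has rank within $4T=\epsilon N$ of $z$.

For a partition, use accuracy $\epsilon/(2p)$ and targets $jN/p$. ∎

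## 3 Partitioning Lower Bound

The proof has the following parts.

- We reduce to a game on a small block of keys, in which only the expected message size is limited. A very small failure probability in this game suffices (Section 3.1).
- We define a random order on the block using a tree with two levels per round. A *plan* modifies this order by gathering a set of keys into one contiguous range (Section 3.2).
- We show that the keys of certain *isolated* nodes can be gathered without changing any comparison made so far (Section 3.3).
- We show that most nodes are isolated, despite what the algorithm learned in earlier rounds (Section 3.4).
- The adversary guesses the plan at random, and we bound the cost of guessing (Section 3.5).

The two logarithms per round arise as follows. Defeating a budget of $s$ keys in the first round takes $2^{O(s)}$ nodes, and hence $2^{2^{O(s)}}$ plans. A correct guess is so rare that the algorithm can afford a doubly exponential budget when it occurs. The next two levels of the tree must defeat that larger budget.

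### 3.1 Reduction to a Single Block

**Definition 5** (block game)**.** The block game is the $r$-round ring model with $n$ *players*, one key per player, and no capacity limit. We identify player $u$ with its key. Each player compares all keys it knows as soon as it knows them. The message of player $n$ is its broadcast.

A *strategy* chooses each message deterministically from the public history. It *misses* if there are at least $n/2$ keys, consecutive in sorted order, none of which is ever broadcast. A *cost* $\sigma$ is a linear combination of the $rn$ message sizes, with fixed nonnegative coefficients of sum at most $1$.

**Lemma 6.** *Let $1\le s\le n\le p$. Suppose that, for some cost $\sigma$ and input distribution $\mathcal D$, every strategy with $\mathbb E[\sigma]\le s$ misses with probability at least $2^{-3n}$. Let $k$ be a positive integer with $k<p/(8\Delta)$, $2nk\le N$ and $S\le sk/4$. Then every randomized $r$-round ring algorithm of capacity $S$ has an input on which it finds a $\Delta$-balanced partition with probability at most $\exp(-2^{-3n}k/(4n))$.*

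*Proof.* Draw $k$ independent blocks from $\mathcal D$ and place them in disjoint key ranges. Replace every key by a run of $q=\lfloor N/(2nk)\rfloor\ge N/(4nk)$ consecutive keys in a fixed order. Divide the ring into $n$ consecutive groups of at least $\lfloor p/n\rfloor$ processors. Each group has room for at least $N/(2n)$ keys. Give group $u$ the run of player $u$ from every block, and fill the remaining places with fixed keys smaller than all blocks.

By Yao's principle [15], it suffices to consider a deterministic algorithm on this input. Such an algorithm plays $k$ block games jointly. Player $u$ sends a key whenever group $u$ sends out some member of the corresponding run. The histories of these games determine every comparison outcome of the algorithm, and their costs satisfy $\sum_b\sigma_b\le S$. A miss in any block produces a bucket with at least $qn/2\ge N/(8k)>\Delta N/p$ keys.

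Put $\lambda=2^{-3n}/n$, and give a block the score
$$\Phi=\mathbf 1[\text{no miss}]\cdot e^{-\lambda\sigma}.$$
A single-block strategy with $\mathbb E[\sigma]\le s$ has $\mathbb E[\Phi]\le1-2^{-3n}\le1-\lambda s$. Since $\lambda\sigma\le1$, any other strategy has $\mathbb E[\Phi]\le1-\lambda\mathbb E[\sigma]/2\le1-\lambda s/2$.

For a partial history $\tau$ of one block, let $V(\tau)$ be the largest conditional expected score over all continuations. Given the joint history, the block inputs remain independent, and each is distributed as $\mathcal D$ conditioned on its own comparison outcomes. A message in block $b$ changes only the history $\tau_b$, and it cannot increase $V(\tau_b)$ in expectation. So $\prod_bV(\tau_b)$ is a supermartingale. Its final value is the conditional expectation of $\prod_b\Phi_b$. Therefore
$$e^{-\lambda S}\Pr[\text{no block misses}]\le\mathbb E\Big[\prod_b\Phi_b\Big]\le e^{-\lambda sk/2}.$$
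The claim follows from $S\le sk/4$ and $s\ge1$. ∎

### 3.2 The Input Distribution

Take an ordered tree of depth $2r$ whose leaves, in order, are the players $1,\dots,n$. A leaf counts as lying below itself. The *last player* of a node is the last leaf below it.

Nodes of depth $2i-2$ and $2i-1$ have $L_i$ children, numbered from $1$. For each such node $v$ and each $t\le L_i$, draw an independent real number $\ell_{v,t}$ with
$$\Pr[\ell_{v,t}\ge z]=\gamma_i/z\qquad(z\ge\gamma_i).$$
The parameters $L_i$ and $\gamma_i$ are fixed in Section 3.5.

The *age* of child $x\le t$ at step $(v,t)$ is $t-x+1$. The step *strikes* every child $x\le t$ of $v$ whose age is at most $\ell_{v,t}$. A node *survives* if it is never struck. It is *live* if it and all its ancestors survive.

**Construction 7** (base order)**.** Maintain an increasing list of keys with a cursor. Insert the keys $1,\dots,n$ in turn, each immediately to the left of the cursor. After inserting the last player of child $t$ of $v$, perform step $(v,t)$. Simultaneous steps are performed deepest first.

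If the children of $v$ have odd depth, the step moves the cursor left just far enough to have all keys below the struck children on its right. If they have even depth, left and right are exchanged.

The *side* of a key is its position, left or right, relative to the cursor.

**Lemma 8.** *A step changes the side only of keys below the children that it strikes.*

*Proof.* We use induction over the steps. Suppose that step $(v,t)$ strikes some child and that the children of $v$ have odd depth; the even case is symmetric. Let $x$ be the first child that is struck now and was not struck before. It exists because child $t$ qualifies.

Consider the earlier steps performed since the first leaf of $x$ was inserted. Each was either inside one of the children $x,\dots,t$, or a step of $v$ that struck only children after $x$. By induction, none moved the cursor across a key inserted before $x$. So the keys below $x,\dots,t$, together with the cursor, form a contiguous segment of the list.

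Any child before $x$ that is struck now was also struck earlier, and by induction its keys are still on the right. Hence the cursor moves only within the segment. ∎

Thus a key starts on the left. Its side is reset whenever it or an ancestor is struck, to the right for odd depth and to the left for even depth. If $u$ is inserted before $w$, then $u$ is the smaller key exactly when it is on the left at the time $w$ is inserted. We record three consequences.

**(O1)** Let $u$ be inserted before $w$. The variable $\ell_{v,t}$ can affect their order only if $u$ is below a child $x\le t$ of $v$ and $w$ comes after child $t$. It then matters only through whether step $(v,t)$ strikes $x$. It can affect the final side only of keys below $v$.

**(O2)** If a node $x$ is live, no key inserted before $x$ lies between a key below $x$ and the final cursor. Indeed, once the first leaf of $x$ is inserted, a step that resets such a key would also strike $x$ or an ancestor of $x$.

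**(O3)** If $v$ is live and its child $y$ is struck, all keys below $y$ finish on the right when $y$ has odd depth, and on the left when $y$ has even depth.

From now on, sides refer to the final cursor.

**Definition 9** (plans)**.** Let $A_0$ consist of the root. A *plan of length $i$* is a sequence $g=(A_1,\dots,A_{2i})$, where each $A_j$ is a set of children of nodes in $A_{j-1}$. Its *core* is
$$U(g)=\{\text{left keys below }A_{2i-1}\}\cup\{\text{right keys below }A_{2i}\}.$$
The core of the empty plan is the set of all keys, and its input $I(\emptyset)$ is the base order.

If $g'$ extends $g$ by two sets, the input $I(g')$ is obtained from $I(g)$ by moving the keys of $U(g')$ next to the cursor. The move keeps every key on its side. It preserves the order within $U(g')$ and the order within its complement.

The core contains every key below $A_{2i}$, and it is contained in the core of each shorter prefix. By induction, $U(g)$ and the cursor form a contiguous segment of $I(g)$, arranged as in the base order.

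Fix a strategy. For given values of the variables $\ell$, a plan $g$ of length $i$ is *safe* if all its nodes are live and, on input $I(g)$, no key of $U(g)$ is broadcast in rounds $1,\dots,i$. The empty plan is safe. Our goal is a safe plan of length $r$ with a large core.

### 3.3 Bound for One Round

Fix a plan $g$ of length $i-1$, not necessarily safe, and run the strategy on $I(g)$. Halt as soon as it chooses a broadcast containing a core key, or chooses the broadcast of round $i$. That message counts as sent, but no further comparisons are made. In this halted run, a core key can only travel forward from its owner, one link at a time.

Call $v$ *active* if $v$ or its parent is in $A_{2i-2}$. All keys below an active node are core keys. For an active node $v$, write $\ell_t=\ell_{v,t}$. Let $H_t^m$ be the set of children $y\le t$ of $v$ such that the last player of child $t$ sends a key below $y$ in one of the rounds $1,\dots,m$ of the halted run. These sets grow with $m$, and $H_t^0=\emptyset$.

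A child $x$ of $v$ is *isolated* if it survives and, for some $t\ge x$, the set $H_t^i$ contains no surviving child in $[x,t]$. We call $t$ a *witness* for $x$.

**Lemma 10.** *Suppose $g$ is safe. Let $A_{2i-1}$ be the isolated children of the nodes in $A_{2i-2}$, and let $A_{2i}$ be the isolated children of the nodes in $A_{2i-1}$. Then the extended plan $g'$ is safe.*

*Proof.* The new nodes are live. Let $u\in U(g')$. Let $x$ be the node of $A_{2i-1}$ that $u$ lies below if $u$ is a left key, and the corresponding node of $A_{2i}$ otherwise. Let $v$ be the parent of $x$, and let $t$ be a witness for $x$. Since $x\notin H_t^i$, the last player of child $t$ never sends $u$. In particular, $u$ is not broadcast in rounds $1,\dots,i$ on $I(g)$.

It remains to show that the runs on $I(g)$ and $I(g')$ agree up to the choice of the $i$th broadcast. Any pair that the two inputs order differently consists of such a key $u$ and a key $w\in U(g)\setminus U(g')$ that lies between $u$ and the cursor in the base order. Suppose the halted run compares them.

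By (O2), $w$ was not inserted before $x$. The comparison is made by player $w$ or a later player, and that player knows $u$. So $w$ does not come after child $t$. Hence $w$ is below a child $y\in[x,t]$ of $v$.

If $y$ is struck, (O3) puts $w$ on the opposite side from $u$, a contradiction. If $y$ survives, then $t$ is also a witness for $y$. This gives $w\in U(g')$, again a contradiction. So every comparison has the same outcome on both inputs. ∎

The next lemma limits what the strategy can learn about a single variable.

**Lemma 11.** *For every active node and every $1\le m\le i$, the following hold.*

**(H1)** *If $y\in H_t^m$, then $y\in H_{t'}^m$ for all $y\le t'\le t$.*

**(H2)** *Suppose $\ell_t$ alone is changed, and the new value strikes the same members of $H_t^{m-1}$ as the old value. Then $H_t^1,\dots,H_t^m$ do not change.*

*Proof.* (H1) holds because core keys travel one link at a time.

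For (H2), note that the keys below $v$ belong to the core of $g$ and of every prefix, whatever their sides. By (O1), the sides and the mutual base order of all other keys do not depend on $\ell_t$. So the cores are unchanged. Since the core is contiguous with the cursor, every comparison involving a non-core key is also unchanged.

Now consider a comparison of two core keys made before the last player of child $t$ chooses its message in round $m$. By (O1), it can change only if one key is below a child $y\le t$ and the other comes after child $t$. The first key must then have been sent by the last player of child $t$ in an earlier round. So $y\in H_t^{m-1}$, and by (O1) the outcome is unchanged. The two runs therefore agree up to and including that message, or both halt at the same earlier point. ∎

### 3.4 Most Children Are Isolated

For integers $i\ge1$, $Q\ge2$ and $B\ge1$, define
$$K_i=4Q^2,\qquad K_{m-1}=4iQB\,K_m^2\quad(m=i,\dots,1),$$
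$$J=K_0/Q,\qquad L=2^J-1,\qquad\gamma=1/K_0.$$
The quantity $4iQB\,K_m$ is squared at each step of the recurrence. Hence
$$J\le(16iQ^3B)^{2^i},\qquad\text{and}\qquad J=64Q^4B\ \text{ when }i=1.\tag{1}$$

The idea is to find a step that almost reaches $x$ and strikes every transmitted child after $x$. To prevent this, the strategy must transmit a child of roughly the right age at that step. There are $J$ scales of ages, and it can afford to cover only a few. Earlier rounds could help it choose the scales, so we examine the first round in which it transmits a child of roughly the right age.

**Lemma 12.** *Suppose $L_i=L$ and $\gamma_i=\gamma$. Fix a plan of length $i-1$ and an active node $v$, and let $\mu=\frac1L\mathbb E\big[\sum_t|H_t^i|\big]$. The expected fraction of children of $v$ that are not isolated is at most $(4+\mu/B)/Q$.*

*Proof.* Fix a child $x$. For $t\ge x$, put $\alpha_t=t-x+1$ and call $\lfloor\log_2\alpha_t\rfloor$ the *scale* of $t$. There are at most $J$ scales, and $\sum1/\alpha_t\le1$ within each scale. For $1\le m\le i$, say that

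- $t$ is *$m$-close* if $\alpha_t/K_m\le\ell_t<\alpha_t$;
- $t$ is *$m$-watched* if $H_t^m$ contains a child whose age at step $t$ lies in $(\alpha_t/K_m,\alpha_t]$.

Each $t$ is $m$-close with probability $\gamma(K_m-1)/\alpha_t$, independently over $t$. An $m$-close index is also $m'$-close for every $1\le m'\le m$.

*A close step usually exists.* The child $x$ is struck with probability at most $\gamma J=1/Q$. All but at most $2^{J/2}\le L/Q$ children satisfy $L-x+1\ge2^{J/2}$. For these, $\sum_t1/\alpha_t\ge J/3$, so the probability that no index is $i$-close is at most
$$\exp\big(-\gamma(K_i-1)J/3\big)\le e^{-Q}\le1/Q.$$
These three exceptions contribute at most $3/Q$ to the expected fraction.

Now suppose that $x$ survives and $t$ is $i$-close. If $t$ is not $i$-watched, every member of $H_t^i\cap[x,t]$ has age at most $\alpha_t/K_i\le\ell_t$. All of them are struck, so $x$ is isolated. Otherwise, take the least $m$ for which $t$ is $m$-watched. Then the following event occurs:
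$$\mathcal E_{t,m}:\quad t\text{ is }m\text{-close and }m\text{-watched, and if }m\ge2\text{ it is not }(m-1)\text{-watched.}$$

*Close steps are hard to find.* Let $F_m(x)$ be the number of scales that contain an $m$-watched index. We claim that
$$\sum_t\Pr[\mathcal E_{t,m}]\le\frac{K_m}{K_{m-1}}\big(\mathbb E[F_m(x)]+1\big).\tag{2}$$

For $m=1$, (H2) shows that $H_t^1$ does not depend on $\ell_t$. Thus
$$\Pr[\mathcal E_{t,1}]\le\frac{\gamma K_1}{\alpha_t}\Pr[t\text{ is 1-watched}].$$
Summing scale by scale gives (2), since $\gamma=1/K_0$.

For $m\ge2$, fix all variables except $\ell_t$, and suppose that $\mathcal E_{t,m}$ occurs for some value of $\ell_t$. This value lies in the interval $[\alpha_t/K_{m-1},\alpha_t)$. Every member of $H_t^{m-1}$ has age at most $\alpha_t/K_{m-1}$ or greater than $\alpha_t$, so all values in the interval strike the same members. By (H2), $t$ is $m$-watched for every value in the interval. The $m$-close values carry a fraction $(K_m-1)/(K_{m-1}-1)\le K_m/K_{m-1}$ of the interval's probability. Therefore
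$$\Pr[\mathcal E_{t,m}]\le\frac{K_m}{K_{m-1}}\Pr[t\text{ is 1-close and }m\text{-watched}].$$
The number of indices that are both 1-close and $m$-watched is at most $F_m(x)+Z$, where $Z$ counts the pairs of 1-close indices with the same scale. By independence, $\mathbb E[Z]\le J(\gamma K_1)^2=K_1^2/(QK_0)\le1$. This proves (2).

*Watching is expensive.* Let $h(y)$ be the number of indices $t$ with $y\in H_t^m$. By (H1), the age of $y$ at any such $t$ is at most $h(y)$. Suppose that $y$ makes an index of scale $j$ $m$-watched for $x$. Then $2^j<K_mh(y)$ and $0\le y-x<2^{j+1}$. So $y$ accounts for at most
$$\sum_{j\,:\,2^j<K_mh(y)}2^{j+1}\le4K_mh(y)$$
pairs $(x,j)$. Summing over $y$ gives $\sum_xF_m(x)\le4K_m\sum_t|H_t^i|$.

Finally, average (2) over $x$ and sum over $m$. The events $\mathcal E_{t,m}$ contribute at most
$$\sum_{m=1}^i\frac{K_m}{K_{m-1}}(4K_m\mu+1)\le\frac{\mu}{QB}+\frac1Q.$$
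Adding the earlier $3/Q$ proves the lemma. ∎

### 3.5 Bound for $r$ Rounds

**Lemma 13.** *There is an absolute constant $C$ with the following property. For all integers $r,s\ge1$, there are an integer $n\ge s$ with $n^4\le E_{2r-1}(Cs)$, a cost $\sigma$ and a distribution $\mathcal D$ such that every strategy with $\mathbb E[\sigma]\le s$ misses with probability at least $2^{-3n}$.*

*Proof. Parameters.* We build the tree from the top. Let $n_i$ be the number of nodes of depth $2i$, and let $\Gamma_i$ be the number of plans of length $i$. Both depend only on $L_1,\dots,L_i$. We have $\Gamma_0=1$. Also $\Gamma_i\le4^{n_i}$, because there are at most $2n_i$ nodes of depth at most $2i$. Define $J_i,L_i,\gamma_i$ as in Section 3.4, using
$$Q_i=40\cdot2^i\,\Gamma_{i-1},\qquad B_i=16^i\,\Gamma_{i-1}\,s.$$
Set $n=n_r$.

Let $c_j$ be the average message size of the last player of a depth-$j$ node, where the average is over these nodes and over rounds $1,\dots,\lceil j/2\rceil$. The cost is $\sigma=\sum_{j=1}^{2r}2^{-j}c_j$.

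To sample from $\mathcal D$, choose a length $i<r$ with probability $2^{-i-1}$, or length $r$ with probability $2^{-r}$. Choose a uniformly random plan $g$ of that length. Draw the variables $\ell$ independently of $g$, and output $I(g)$.

*Probability of a miss.* Fix a strategy with $\mathbb E[\sigma]\le s$, and a plan $g$ of length $i-1$ with $1\le i\le r$. This plan is chosen with probability $2^{-i}/\Gamma_{i-1}$. So for $j\in\{2i-1,2i\}$,
$$\mathbb E[\,i\,c_j\mid g\,]\le i\cdot4^i\cdot2^i\,\Gamma_{i-1}s\le B_i.$$
The size of $H_t^i$ is at most the total size of the first $i$ messages of the last player of child $t$. Hence the quantity $\mu$ of Lemma 12 averages to at most $B_i$ over the nodes of depth $j-1$, with inactive nodes counted as zero. By that lemma, the non-isolated children of active nodes make up an expected fraction of at most $5/Q_i$ of all depth-$j$ nodes.

Let $\beta(g)$ be the sum of these fractions for $j=2i-1$ and $j=2i$. It is a function of the variables $\ell$. Summing over all plans of length less than $r$,
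$$\mathbb E\Big[\sum_g\beta(g)\Big]\le\sum_{i=1}^r\frac{10\,\Gamma_{i-1}}{Q_i}\le\frac14.$$
So $\sum_g\beta(g)\le1/2$ with probability at least $1/2$.

For such values of $\ell$, apply Lemma 10 $r$ times, starting from the empty plan. Extending a plan $g$ reduces the fraction of leaves below its last set by at most $\beta(g)$. We obtain a safe plan $g^*$ of length $r$ with $|U(g^*)|\ge n/2$. On $I(g^*)$, the core is contiguous and none of its keys is broadcast, so the strategy misses.

The sampled plan is independent of $\ell$, and it equals $g^*$ with probability $2^{-r}/\Gamma_r$. The probability of a miss is therefore at least $2^{-r-1}4^{-n}\ge2^{-3n}$.

*Size.* By (1), $J_1=1024\cdot80^4s$. So $n_1\ge\max(s,100)$, and $n_1^4\le2^{8J_1}=E_1(Cs)$ with $C=8192\cdot80^4$.

For $i\ge2$, put $\nu=n_{i-1}$, so that $\nu\ge\max(s,2^i,100)$. Then
$$16iQ_i^3B_i\le2^{20+8i+8\nu}s\le2^{9\nu},$$
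and (1) gives $J_i\le2^{9\nu^2}$. Consequently $n_i^4\le\nu^42^{8J_i}\le E_2(\nu^4)$. Induction gives $n^4\le E_{2r-1}(Cs)$. ∎

**Theorem 14.** *There is an absolute constant $c>0$ with the following property. Let $r\ge1$, $\Delta\ge1$, $S\ge p$ and $N\ge p\log p$, and suppose that*
$$\Delta S\le c\,p\log^{(2r)}p.$$
*Then every randomized comparison-based $r$-round ring algorithm of capacity $S$ has an input on which it finds a $\Delta$-balanced partition with probability at most $e^{-\sqrt p}$. The same holds for $r$-pass streaming algorithms that store $S$ keys.*

*Proof.* Take $c\le1/(73C)$. The hypotheses imply $\Delta\le\log p$ and $\log\log p\ge1/c$. By decreasing $c$, we may assume that $p$ exceeds any given absolute constant.

Put $k=\lfloor p/(9\Delta)\rfloor\ge p/(18\Delta)$ and $s=\lceil4S/k\rceil\le73\Delta S/p$. Then $Cs\le\log^{(2r)}p$, so Lemma 13 gives a block size $n\le(\log p)^{1/4}$. In particular, $n\le p$ and $2nk\le N$. Lemma 6 now bounds the success probability by $\exp(-2^{-3n}k/(4n))$. For large $p$,
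$$\frac{2^{-3n}k}{4n}\ge\frac{p\,2^{-3(\log p)^{1/4}}}{72(\log p)^{5/4}}\ge\sqrt p.\qquad∎$$

**Corollary 15.** *The following hold for comparison-based streaming algorithms with success probability $0.9$, with constants independent of $r$.*

1. *For $N\ge p\log p$, a 2-balanced partition in $r$ passes takes $\Theta(p\log^{(2r)}p)$ stored keys.*
2. *For $N\ge p\log p$, a 2-balanced partition with $O(p)$ stored keys takes $\frac12\log^*p\pm O(1)$ passes. The same holds for ring rounds of capacity $O(p)$.*
3. *On streams of unrestricted length, all $\epsilon$-approximate quantiles in $r$ passes take $\Theta(\epsilon^{-1}\log^{(2r)}\epsilon^{-1})$ stored keys.*

*Proof.* Theorem 4 gives the upper bounds.

For (1), Theorem 14 applies when $\log^{(2r)}p\ge2/c$. Otherwise it suffices to note that a 2-balanced partition has at least $p/2-1$ distinct splitters.

For (2), Theorem 14 forces $\log^{(2r)}p=O(1)$, that is, $2r\ge\log^*p-O(1)$.

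For (3), take $p=\lfloor1/\epsilon\rfloor$. Approximate quantiles at the ranks $jN/p$, once sorted, form a 3-balanced partition. The argument for (1) then applies with $\Delta=3$. ∎

## 4 Discussion and related work

**The comparison model.** The lower bound needs some restriction on how keys are accessed. For integer keys, Gupta, Singhal and Wu [9] estimate all ranks deterministically in one pass with $O(1/\epsilon)$ words. Corollary 15 shows that comparison-based algorithms need about $\frac12\log^*(1/\epsilon)$ passes to reach that memory, even with randomization.

**Other communication patterns.** Our proof uses the fact that keys that are not broadcast move in one direction, along an order known to the adversary. It does not cover backward passes, a randomly reordered ring, or reductions on a balanced binary tree. We leave these open. With unrestricted point-to-point communication, a constant number of rounds suffices when $N/p\ge p$ [6].

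**Small imbalance.** The quantile bound is tight for every $\epsilon$. The bounds for $(1+\epsilon)$-balanced partitions are tight for every constant $\epsilon>0$. We have not determined how the cost of partitioning depends on $\epsilon$ as it tends to zero.

## 5 Conclusion

For comparison-based algorithms that read a worst-case input in a fixed order, balanced partitioning in $r$ passes takes $\Theta(p\log^{(2r)}p)$ stored keys, and the analogous bound holds for all approximate quantiles. Sketching the keys that overflow a running histogram is optimal for every number of passes. On a directed ring with $O(p)$ keys per message, $\Omega(\log^*p)$ rounds remain necessary even with arbitrary summaries, unlimited local memory and free histograms.
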